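# A Short Proof of the Welfare Guarantee for Performance-Based Federated Learning Auctions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An auction that sells federated learning (FL) models must rank buyers by test performance, although the value it creates depends on production performance. Li et al. (PVLDB 2024) gave a truthful auction with $K$ winners among $N$ buyers and bounded the welfare lost to this gap. We give a short, self-contained proof of their theorem that uses only the inequality $1+y\le e^y$ and one application of Markov's inequality. Assume that buyers are truthful, that the auction has $K$ winners, and that each score has a sub-Gaussian error with variance proxy $\sigma^2$. The errors may be dependent. With $m=\min\{K,N-K\}$ and $\delta\le 1/2$, the loss exceeds $2m\sigma\sqrt{2\ln(N/(2m\delta))}$ with probability at most $\delta$. This implies the published bound for every $1\le K<N$. We also show that the companion guarantee on the seller's profit is false as printed. We prove a version that accounts for the price grid, assuming that no test score is below the lowest price.

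## 1 INTRODUCTION

The value of a data holder's help in training a model is known only after the model is deployed, but its price is set earlier, from a test set. Li et al. [7] address this with auctions that score each buyer by her bid times her measured improvement. Their mechanism K-FLA sells to the $K$ highest scores. They prove that it is truthful [7, Theorem 4.1] and that it nearly maximizes welfare in production.

> **Welfare theorem** [7, Theorem 4.5]. Suppose that buyers are truthful with unit values, that the test errors are sub-Gaussian with variance proxy $\sigma^2$, and that there are $K$ winners. With probability at least $1-1/N$, the production welfare of the winners is within $2K\sigma\sqrt{2\ln (NK(N-K))}$ of that of the best $K$ buyers.

The paper does not single out one theorem. We take this guarantee for its truthful mechanism as the main result, and we also examine its counterpart for the seller's profit.

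**Challenges.** Two features stand in the way of a direct proof.

*C1. The winners depend on the errors.* A concentration inequality cannot be applied to the winner set as if it were fixed. The proof in [7] first treats one winner, using an auxiliary rank function. It then finds a badly inverted pair of buyers by pigeonhole, bounds the difference of their errors, and takes a union bound over pairs.

*C2. The usual shortcut misses the constant.* Bounding every buyer's error separately is quicker, but the result is weaker than the theorem when $K=1$. Section 6 gives the details.

**Contributions.** We handle both issues by adding up exponentials of the errors over all buyers. This sum does not depend on who wins.

*1) One argument for all $K$ and $N$.* Theorem 4.2 needs no single-winner lemma, pairing of buyers, bound on differences of errors, union bound or case distinction. It implies the welfare theorem with a smaller loss, and it allows unequal values and error levels. Truthfulness is proved separately by the classical threshold argument.

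*2) A corrected profit guarantee.* Theorem 5.4 of [7] cannot be proved as printed, because it has a counterexample with two prices (Proposition 5.1). Theorem 5.2 gives a short proof of a corrected bound when all test scores reach the lowest price.

The tools are standard, and Section 7 credits their sources. No result of [7] is used in our proofs.

## 2 BACKGROUND

There is one seller, and there are $N\ge2$ buyers indexed by $[N]$. A winner's utility is her income minus her payment, and a loser's utility is zero. An auction is *truthful* if honest reporting maximizes each buyer's utility whatever the others report. It is *individually rational* (IR) if honest reporting never gives negative utility. *Social welfare* is the winners' total income, and the *seller's profit* is their total payment.

A random variable $X$ is *sub-Gaussian with variance proxy* $\sigma^2$ if $\mathbb E[e^{\lambda X}]\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. The same then holds for $-X$.

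## 3 PERFORMANCE-BASED FL AUCTION SETTING

Buyer $i$ earns $v_i>0$ per unit of model improvement. Her improvement is a fixed number $\bar\alpha_i$ in production and a random number $\hat\alpha_i$ on the test set. Her *production score* is $\bar\phi_i=v_i\bar\alpha_i$, and her *test score* is $\hat\phi_i=v_i\hat\alpha_i$. She submits a bid and a test improvement, and the auction ranks her by their product $s_i$. Honest reporting gives $s_i=\hat\phi_i$.

**Assumption 1** (Assumption 3 of [7]). *For each $i$, we have $\hat\alpha_i=\bar\alpha_i+\eta_i$, where $\eta_i$ is sub-Gaussian with variance proxy $\sigma_i^2$ and $\sigma_i>0$.*

We do not assume independence. Put $\sigma=\max_i v_i\sigma_i$, so that every score error $\hat\phi_i-\bar\phi_i$ has variance proxy $\sigma^2$. The welfare and profit theorems of [7] concern the case $v_i=1$, $\sigma_i=\sigma$.

## 4 TRUTHFUL AUCTION WITH LIMITED WINNERS

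Fix $1\le K\le N-1$, and let $s_{(K+1)}$ be the $(K+1)$-th largest reported score.

> **Mechanism 1: K-FLA** [7].
> If $s_{(K+1)}\le0$, nothing is sold.
> **Allocation rule:** otherwise, buyer $i$ wins when $s_i>s_{(K+1)}$.
> **Payment rule:** every winner pays $s_{(K+1)}$.

**Theorem 4.1** (Theorem 4.1 of [7]). *With income measured on the test set, K-FLA is IR and truthful in the bid and the test improvement jointly.*

*Proof.* Let $t$ be the $K$-th largest score reported by the buyers other than $i$. If $s_i>t$, then $s_{(K+1)}=t$. If $s_i\le t$, then $s_{(K+1)}\ge s_i$, and $i$ loses. Her utility is therefore $(\hat\phi_i-t)\,\mathbf 1[s_i>t>0]$. The report $s_i=\hat\phi_i$ maximizes this expression and makes it non-negative. □

### 4.1 Welfare in Production

From now on, buyers report honestly. Let $\bar W$ be a fixed set of $K$ buyers with the highest production scores. Let $\hat W$ be a set of $K$ buyers with the highest test scores, with ties broken arbitrarily. Whenever K-FLA has $K$ winners, they form $\hat W$. The welfare loss is

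$$R=\sum_{i\in\bar W}\bar\phi_i-\sum_{i\in\hat W}\bar\phi_i .$$

**Theorem 4.2.** *Let Assumption 1 hold, and put $m=\min\{K,N-K\}$. For every $a\ge1$,*

$$\Pr[R>2m\sigma a]\le\frac{N}{2m}\,e^{-a^2/2}.$$

*Proof.* Set $\xi_i=(\bar\phi_i-\hat\phi_i)/\sigma$ for $i\in\bar W$, and $\xi_i=(\hat\phi_i-\bar\phi_i)/\sigma$ otherwise. Since $\bar W$ is fixed, each $\xi_i$ has variance proxy $1$. Hence $Z=\sum_{i=1}^N e^{a\xi_i-a^2}$ satisfies $\mathbb E[Z]\le Ne^{-a^2/2}$.

The set $D$ of buyers in exactly one of $\bar W$ and $\hat W$ has at most $2m$ elements. Since $\hat W$ has the largest total test score among sets of size $K$,

$$R\le R+\sum_{i\in\hat W}\hat\phi_i-\sum_{i\in\bar W}\hat\phi_i=\sigma\sum_{i\in D}\xi_i. \tag{1}$$

Applying $1+y\le e^y$ with $y=a\xi_i-a^2$, and using $a\ge1$, gives

$$\frac{aR}{\sigma}\le\sum_{i\in D}\left(a^2-1+e^{a\xi_i-a^2}\right)\le 2m(a^2-1)+Z. \tag{2}$$

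Thus $R>2m\sigma a$ forces $Z>2m$. By Markov's inequality, this has probability at most $\mathbb E[Z]/(2m)$. □

**Corollary 4.3** (Theorem 4.5 of [7]). *Under Assumption 1, with probability at least $1-1/N$,*

$$R\le2K\sigma\sqrt{2\ln (NK(N-K))}.$$

*Proof.* Take $a^2=2\ln(NK(N-K))\ge2\ln2>1$ in Theorem 4.2. We have $m\le K$, and the failure probability is at most

$$\frac1{2mK(N-K)}\le\frac1{2(N-1)}\le\frac1N. \qquad\square$$

For $K=1$, the bound is below $4\sigma\sqrt{\ln N}$, so Lemma 4.4 of [7] follows too. For any $0<\delta\le1/2$, we may instead take $a^2=2\ln(N/(2m\delta))\ge 2\ln 2$. This gives, with probability at least $1-\delta$,

$$R\le 2m\sigma\sqrt{2\ln\frac{N}{2m\delta}}. \tag{3}$$

**Remark 1.** The exponent in Theorem 4.2 is best possible under Assumption 1. Let $G$ be a standard Gaussian variable, and fix a constant $c$. Give $K$ buyers production score $c+2\sigma a$ and score error $-\sigma G$. Give the others production score $c$ and score error $\sigma G$. When $G>a$, the second group outranks the first and $R=2m\sigma a$. This event has probability $e^{-(1+o(1))a^2/2}$ as $a\to\infty$.

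## 5 SELLER'S PROFIT WITH VARIABLE WINNERS

When the number of winners is unrestricted, the seller chooses from a finite set $\mathcal P=\{p_0<p_1<\cdots\}$ of positive prices. The grids in [7] are geometric, with $p_j=(1+\rho)p_{j-1}$, or arithmetic, with $p_j=p_{j-1}+\tau$. Define

$$u(p)=p\,|\{i:\hat\phi_i\ge p\}|,\qquad \overline{\mathrm{OPT}}=\max_{p\in\mathcal P}\,p\,|\{i:\bar\phi_i\ge p\}|.$$

> **Mechanism 2: EM** [7, 9].
> Draw $\hat p\in\mathcal P$ with probability proportional to $\exp(\epsilon u(\hat p)/(2\Delta))$.
> **Allocation rule:** buyer $i$ wins when $\hat\phi_i\ge\hat p$.
> **Payment rule:** every winner pays $\hat p$, so the profit is $\mathrm{SP}=u(\hat p)$.

Here $\epsilon>0$, and $\Delta>0$ is the width of the admissible price range. The allocation rule in [7] has a strict inequality, while its objective has a weak one. We use the weak inequality in both. The choice does not affect the counterexample below.

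For $0<\delta<1$, put

$$t=\sigma\sqrt{2\ln(2N/\delta)},\qquad L=\frac{2\Delta}{\epsilon}\ln\frac{2|\mathcal P|}{\delta}.$$

Theorem 5.4 of [7] asserts that $\mathrm{SP}\ge\overline{\mathrm{OPT}}-L-Nt$ with probability at least $1-\delta$. The grid spacing appears in Lemma 5.3 of [7], but it is missing from this bound.

**Proposition 5.1.** *That assertion is false, even for independent errors and a grid that is both geometric and arithmetic.*

*Proof.* Take $N=1000$, $\mathcal P=\{1/4,1/2\}$, $v_i=1$ and $\bar\alpha_i=1/2$. Let the $\eta_i$ be independent and uniform on $\{-0.01,0.01\}$. Since $\cosh x\le e^{x^2/2}$, we may take $\sigma=0.01$. Use the price range $[1/4,1]$, so that $\Delta=3/4$, and let $\epsilon=1$ and $\delta=1/4$. The asserted profit, with probability at least $3/4$, is

$$500-1.5\ln16-10\sqrt{2\ln8000}>453.$$

However, $u(1/4)=250$ and $u(1/2)=B/2$, where $B\sim\mathrm{Bin}(1000,1/2)$. The difference $u(1/2)-u(1/4)$ is symmetric about zero. Hence EM selects the price $1/4$ with probability exactly $1/2$, and the profit is then $250$. □

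The repair is to round the noise margin to the grid. Like the proof in [7], we assume that every buyer accepts the lowest price.

**Theorem 5.2.** *Let Assumption 1 hold, and suppose that $\hat\phi_i\ge p_0$ almost surely for all $i$. With probability at least $1-\delta$,*

$$\mathrm{SP}\ge\overline{\mathrm{OPT}}-L-\begin{cases}N\tau\lceil t/\tau\rceil&\text{on an arithmetic grid},\\[2pt] Nt+\rho\,\overline{\mathrm{OPT}}&\text{on a geometric grid}.\end{cases}$$

*Proof.* Let $p^*$ attain $\overline{\mathrm{OPT}}$, and put $S=\{i:\bar\phi_i\ge p^*\}$. Let $q$ be the largest price in $\mathcal P$ that is at most $\max\{p_0,p^*-t\}$. Then $q\le p^*$.

Markov's inequality applied to $\exp(t(\bar\phi_i-\hat\phi_i)/\sigma^2)$ gives $\Pr[\hat\phi_i<\bar\phi_i-t]\le e^{-t^2/(2\sigma^2)}=\delta/(2N)$. So, with probability at least $1-\delta/2$, every buyer in $S$ accepts $q$, and $u(q)\ge q|S|$.

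Given the scores, each price $p$ with $u(p)<u(q)-L$ is drawn with probability at most $e^{-\epsilon L/(2\Delta)}=\delta/(2|\mathcal P|)$. Therefore, with probability at least $1-\delta$,

$$\mathrm{SP}\ge q|S|-L=\overline{\mathrm{OPT}}-L-|S|(p^*-q).$$

On an arithmetic grid, $p^*-q\le\tau\lceil t/\tau\rceil$. On a geometric grid, either $q=p^*$ or the next price $(1+\rho)q$ exceeds $p^*-t$. In both cases $p^*-q\le t+\rho p^*$. It remains to use $|S|\le N$ and $p^*|S|=\overline{\mathrm{OPT}}$. □

On an arithmetic grid, this is exactly the printed bound when $t$ is a multiple of $\tau$. Otherwise it loses less than an additional $N\tau$.

## 6 COMPARISON OF THE WELFARE PROOFS

The shortest earlier argument we know is the per-item union bound that is standard in subset selection [6]. In our notation, it combines (1) with the sub-Gaussian tail bound and a union bound over the events $\xi_i>a$. The result is $\Pr[R>2m\sigma a]\le Ne^{-a^2/2}$, which gives a loss of $4m\sigma\sqrt{\ln N}$ at confidence $1-1/N$.

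That argument is about as short as ours, and it yields the welfare theorem for $K\ge2$. For $K=1$, it falls short for every $N$. Completing it takes a second argument, such as the bound on pairwise differences in [7]. Line (2) replaces the tail bound, the union bound and this second argument. It also divides the failure probability by $2m$.

**Table 1: Bounds on $R/\sigma$ at confidence $1-1/N$.**

| $N$ | $K$ | Li et al. [7] | Per-item union bound | Bound (3) |
|---|---|---|---|---|
| 100 | 1 | 8.579 | 8.584 | 8.255 |
| 100 | 10 | 95.5 | 85.8 | 70.5 |
| 100 | 20 | 195.8 | 171.7 | 132.9 |
| 500 | 20 | 221.9 | 199.4 | 167.2 |

## 7 RELATED WORK

**Auctions.** The model, both mechanisms and the statements we revisit come from Li et al. [7]. The proof of Theorem 4.1 is the threshold argument for Vickrey auctions [11]. The bound on the sampled price in Theorem 5.2 is due to McSherry and Talwar [9]. Lowering a price to absorb errors in valuations is a known device, used for example by Hart and Nisan [5] and by Lobel et al. [8].

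**Selection under noise.** The quantity $R/K$ is the aggregate regret of Zhou et al. [12]. Kalyanakrishnan and Stone [6] analyze the selection of the empirically best items. Inequality (1) is the usual comparison between an empirical and a true maximizer. Goldberger and Rudi [4] also replace pairwise comparisons with one term per item, in order to bound an expected loss in a Bayesian model.

**Maximal inequalities.** Dominating a selected term by a sum of exponentials is a classical technique [2, Section 2.5]. The closest versions we know bound averages of the largest squared Gaussian or sub-Gaussian variables, in Bellec et al. [1, Proposition E.1] and Dedieu [3, Lemma 3]. Line (2) is an exponential form of the threshold bound on upper-tail averages used by Rockafellar and Uryasev [10]. Our contribution is to apply this technique to the signed errors of the misallocated buyers, which gives the whole welfare theorem in one step.

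## 8 CONCLUSIONS

Under sub-Gaussian test errors, the welfare theorem for K-FLA follows from Markov's inequality applied to a single sum over buyers. The proof covers all $1\le K<N$, allows dependent errors and improves the published bound. The profit guarantee for EM needs a correction for the price grid, which we have proved for buyers whose test scores reach the lowest price.
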